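# A note on learning decision lists with fewer examples, and with no negative ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro proved that decision lists whose terms have Kolmogorov complexity at most $c\log n$ are simple pac-learnable. We strengthen this theorem in two ways. First, $\tilde O(n^c/\epsilon)$ labeled examples suffice in polynomial time, and this is optimal up to logarithmic factors. Second, these lists are learnable in polynomial time from positive examples alone. The second result extends to every simple pac-learnable class of Boolean concepts.

## 1 Introduction

Valiant's pac-learning model [16] asks for success under every distribution on the examples. In the simple pac-learning model of Li and Vitányi [12], the examples come instead from the universal distribution $\mathbf m$, which favors strings of low Kolmogorov complexity. This distribution does not depend on the target. It dominates every enumerable distribution, so a small error under $\mathbf m$ gives a small error under each of them.

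A decision list [14] over $n$ Boolean variables is a sequence of terms $\langle w_1,b_1\rangle\dots\langle w_t,b_t\rangle$. Each $w_i$ is a monomial, each $b_i$ is a bit, and $w_t$ is always true. An assignment receives the bit of the first monomial it satisfies. The class $\mathcal D_c$ of $\log n$-decision lists consists of the lists whose monomials have complexity at most $c\log n$.

Castro [2] proved that $\mathcal D_c$ is simple pac-learnable. His algorithm builds a set of $O(n^{2c+4}/\epsilon^2)$ candidate terms, and the resulting bound on the number of examples is larger still. Castro and Balcázar [3] extended the method to their class of simple decision lists. Both algorithms use positive and negative examples.

We will first show that $O(n^c\log(n/\epsilon)/\epsilon)$ labeled examples suffice to learn $\mathcal D_c$ in polynomial time (theorem 3.2). No algorithm, whatever its running time, improves this bound by more than logarithmic factors (theorem 3.3).

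Our main result is that the negative examples can be removed. The learner sees only $\mathbf m$ conditioned on the target, and has no unlabeled examples or queries. Its error is still measured on the whole space. We learn $\mathcal D_c$ in this way from $n^c$ times a fixed polynomial number of examples (theorem 4.5). Then we show that every simple pac-learnable class over $\{0,1\}^n$, including that of [3], is learnable from positive examples (theorem 4.6). In the distribution-free model, positive examples are insufficient even for disjunctions of literals [10].

## 2 Preliminaries

We refer to [13] for Kolmogorov complexity. Logarithms are binary and $K$ is prefix complexity. A semimeasure is a nonnegative function on strings whose sum is at most 1. It is enumerable if an algorithm approximates it from below. The universal enumerable semimeasure $\mathbf m$ dominates every other one up to a constant factor, and $\mathbf m(x)=\Theta(2^{-K(x)})$. In particular, every partial computable function $\phi$ satisfies

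$$\mathbf m(\{x:\phi(x)=y\})=O(\mathbf m(y)).\tag{1}$$

Let $X=\{0,1\}^n$. We identify a concept $f\subseteq X$ with its characteristic function. Concepts are given by representations from which their values can be computed, and $l(f)$ is the length of a shortest representation. A monomial is written with $2n$ bits, one for each literal. The constant $c\ge1$ is rational. We put

$$\mathbf m_n(x)=\frac{\mathbf m(x)}{\mathbf m(X)}\quad(x\in X),\qquad \mathbf m_f(x)=\frac{\mathbf m(x)}{\mathbf m(f)}\quad(x\in f),$$

and $\mathbf m_f(x)=0$ outside $f$. On $f$ we have $\mathbf m_f\ge\mathbf m_n\ge\mathbf m$.

**Definition 2.1** A class $C$ is *simple pac-learnable* iff some algorithm does the following for every $f\in C$. Given $n$, $\epsilon$, a bound $l\ge l(f)$ and labeled examples drawn from $\mathbf m_n$, it outputs in time polynomial in $n$, $l$ and $1/\epsilon$ a circuit $h$ such that

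$$\mathrm{Prob}\,(\mathbf m_n(h\triangle f)<\epsilon)>1-\epsilon.$$

The class is *simple pac-learnable from positive examples* iff the same holds, for every nonempty $f\in C$, with examples drawn from $\mathbf m_f$.

The second property implies the first. One draws enough labeled examples and keeps the positive ones, answering $\emptyset$ if too few appear.

We use two known results.

**Theorem 2.2 ([14])** Given a set $G$ of terms and a labeled sample, one can find in polynomial time a decision list of distinct terms of $G$ that agrees with the sample, or report that none exists.

We call this procedure *Greedy_list*. A function $\mathrm{Ext}:\{0,1\}^L\times\{0,1\}^d\to\{0,1\}^q$ is a *$(\kappa,1/16)$-extractor* iff $\mathrm{Ext}(x,\sigma)$ is within total variation distance $1/16$ of uniform whenever no value of $x$ has probability above $2^{-\kappa}$ and the seed $\sigma$ is uniform and independent of $x$.

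**Theorem 2.3 ([8])** For all $L>\kappa\ge2$ there is a $(\kappa,1/16)$-extractor, uniformly computable in polynomial time, with $d\le\log L+O(\log^2\kappa)$ and $q=\kappa+d-O(1)$.

We also use the Chernoff bounds. A binomial variable of mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. If its mean is at most $\nu$, it reaches $2\nu$ with probability at most $e^{-\nu/3}$.

Finally, let $H$ be a fixed finite family of hypotheses. The Occam bound [1] says that the probability that some member with error at least $\epsilon$ agrees with $M$ independent examples is at most $|H|e^{-\epsilon M}$.

Section 3 treats labeled examples. Section 4 shows how to recover all short strings of low complexity from positive examples, and builds the learning algorithms on that.

## 3 Learning decision lists

The algorithm of [2] forms a monomial from every pair of examples, which squares the number of candidates. We avoid this by combining only examples that begin with the same program.

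Assume that $n$ is large, since for bounded $n$ all monomials can be used. Let $k=\lfloor c\log n\rfloor$. The first $k+1$ bits of an example are its *tag*, and the next $\lceil n/2\rceil$ bits are its *piece*. The rational constant $\delta>0$ is fixed in the proof below.

```
function Get_terms ret G : set of terms
  r := ⌈8 ln(16 n^c/ε)⌉
  Draw ⌈r n^c/δ⌉ examples
  G := {the two terms whose monomial is always true}
  for all tags τ that occur at least r/2 times do
      L := the pieces that occur in at least a fraction δ/4
           of the examples with tag τ
      for all (v1, v2, v3, v4) in L^4 do
          w := the first 2n bits of v1 v2 v3 v4
          G := G ∪ {⟨w,0⟩, ⟨w,1⟩}
      endfor
  endfor
  return G
endfunction
```

**Lemma 3.1** *Get_terms* returns $O(n^c)$ terms. With probability greater than $1-\epsilon/2$, they include all terms whose monomials have complexity at most $c\log n$.

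**Proof** Only $O(n^c)$ tags can occur $r/2$ times, and each has $|L|\le4/\delta$. This gives the size bound.

Let $w$ be a monomial with a shortest program $p$ of length at most $k$, and let $\tau$ be the tag $p10\cdots0$. Pad $w$ with zeros and cut it into four pieces $v_1,\dots,v_4$. Let $e_i=\tau v_i0\cdots0\in X$.

*Fact 1. For a constant $\delta>0$, both $\mathbf m_n(e_i)\ge\delta n^{-c}$ and $\mathbf m_n(e_i)\ge\delta\,\mathbf m_n(\{x:x\text{ has tag }\tau\})$.*

The program $p$ determines $w$, hence $n$ and $e_i$. So $\mathbf m(e_i)=\Omega(2^{-K(w)})$. Conversely, a fixed partial computable function maps every example with tag $\tau$ to $w$. By (1), these examples have total weight $O(2^{-K(w)})$. □

*Fact 2. The terms of $w$ are missed with probability at most $5e^{-r/8}$.*

Each $e_i$ is expected at least $r$ times. Outside an event of the stated probability, each $e_i$ occurs at least half as often as expected, and $\tau$ at most twice as often as expected. Then $\tau$ is examined and, by fact 1, all four pieces belong to $L$. □

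There are at most $n^c$ such monomials, and $5n^ce^{-r/8}<\epsilon/2$. □

At most $(|G|+1)^{|G|}$ lists have distinct terms from $G$. By the Occam bound, it suffices to run *Greedy_list* on $O((n^c\log n+\log(1/\epsilon))/\epsilon)$ new examples. We have obtained

**Theorem 3.2** The class $\mathcal D_c$ is simple pac-learnable from $O(n^c\log(n/\epsilon)/\epsilon)$ labeled examples, with a decision list as hypothesis.

The usual argument with a shattered set shows that little more can be saved.

**Theorem 3.3** For each $c\ge2$ there is $\epsilon_0>0$ with the following property. If $n$ is a large power of two and $2^{-n/4}\le\epsilon\le\epsilon_0$, every algorithm that learns $\mathcal D_c$ under $\mathbf m_n$, in any amount of time, needs

$$\Omega\!\left(\frac{n^c}{\epsilon\,\log^2n\,\log^2(1/\epsilon)}\right)$$

labeled examples.

**Proof** Let $d=\lfloor c\log n-2\log\log n\rfloor$ and $N=2^d$. Since $K(n)\le(1+o(1))\log\log n$, every literal has complexity at most $c\log n$. So does every monomial that fixes exactly the first $d$ variables.

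For $1\le r\le n/2$, give weight $\mathbf m(X)/(2r^2N2^r)$ to each point $iv0\cdots0$ with $|i|=d$ and $|v|=r$. Summing over $n$ and $r$ gives an enumerable semimeasure. Hence these points have $\mathbf m_n$-probability at least $\beta/(r^2N2^r)$, for a constant $0<\beta\le1$.

Put $\epsilon_0=\beta/16$ and take the largest $r$ with $r^22^r\le\beta/(8\epsilon)$. Then $1\le r\le n/4$ and $2^r=\Omega(1/(\epsilon\log^2(1/\epsilon)))$. For some $v$, the set $Z=\{iv0\cdots0:|i|=d\}$ has $\mathbf m_n(Z)\le2^{-r}$. Each of its $N$ points has probability at least $8\epsilon/N$.

Every subset of $Z$ belongs to $\mathcal D_c$. Literals first reject the wrong suffixes, and monomials on the first $d$ variables then give the labels. Choose the target uniformly among these subsets.

With at most $N2^r/8$ examples, at least $N/2$ points of $Z$ remain unseen with probability at least $3/4$. In that case, the hypothesis errs on at least half of the unseen points with probability at least $1/2$. Thus its error is at least $2\epsilon$ with probability at least $3/8>\epsilon$. □

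## 4 Learning from positive examples

The examples used in section 3 and in [2] may all be negative. A target may even contain no string of low complexity. Moreover, the learner cannot generate examples from $\mathbf m$ to check whether its hypothesis is too large.

We will prove a dichotomy. Either the positive sample already covers nearly all of $\mathbf m_f$, or all short strings of low complexity can be decoded from it. These strings supply both the terms and the negative examples.

Throughout the section, $u$ is a power of two with $u\ge4n$, $u>l$ and $u\ge8/\epsilon$. A *parameter* is a power of two bounded by $u^a$, where the constant $a$ depends only on $c$ or on the algorithm being simulated. We take $u$ larger than a suitable constant, depending on the same data.

Let $\mathcal F$ be the family of all concepts over $X$ with a representation shorter than $u$. It is computable, contains the target $f$, and has fewer than $2^u$ members. A string $w$ is *$N$-simple* iff $\mathbf m(w)>1/N$.

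We will twice use *halving*. If fewer than $2^u$ events in an explicit finite probability space each have probability at least $1/2$, one can compute $u$ outcomes that meet them all. Indeed, some outcome always meets at least half of the remaining events.

**Lemma 4.1** Suppose a fixed algorithm enumerates a semimeasure $\mu$ from $n$, $u$ and a bounded number of parameters. Then $\mathbf m(w)>\mu(w)/u^2$ for all $w$.

**Proof** The input has a prefix-free code of length $\log u+O(\log\log u)$. Sum the semimeasures over all inputs, with weight $2^{-j}$ for a code of length $j$, cutting off any enumeration whose total would exceed 1. The sum is an enumerable semimeasure, so $\mathbf m$ dominates it. □

In particular, if such an algorithm enumerates at most $N$ strings, for a parameter $N$, they are all $Nu^2$-simple. Taking $\mu$ uniform on $X$ gives $\mathbf m(X)>u^{-2}$ and $\mathbf m(x)\ge2^{-2u}$ for $x\in X$.

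Let $\gamma=2^{-3u}$. Enumerate $\mathbf m$ on $X$, and write down $x$ for the $j$th time when its approximation exceeds $j\gamma$. This produces a sequence $z_1,\dots,z_J$ with $J\le2^{3u}$, although we cannot tell when it has ended. If $x$ occurs $j(x)$ times, then

$$(1-2^{-u})\,\mathbf m(x)\le\gamma j(x)\le\mathbf m(x).\tag{2}$$

The sequence is used only in the analysis.

**Lemma 4.2** Given a parameter $1/\zeta\ge2$, one can enumerate at most $2u^2/\zeta$ rational distributions on $X$, one of which is within total variation distance $\zeta$ of $\mathbf m_n$.

**Proof** Output the empirical distribution of the sequence whenever its length reaches a positive multiple of $\zeta/(2u^2\gamma)$. By (2), the last output $Q$ comes from a length $J'$ with

$$\gamma J'\ge(1-2^{-u})\,\mathbf m(X)-\zeta/(2u^2)\ge(1-\zeta)\,\mathbf m(X).$$

So $(1-\zeta)Q(x)\le\mathbf m_n(x)$ for all $x$, which gives the distance bound. □

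The next lemma is a version of the principle that sets of large probability have simple members [7].

**Lemma 4.3** Let $s$ be a parameter. Let $\mathcal H$ be a family of at most $2^s$ subsets of $X$, computed by a fixed algorithm from $n$, $u$ and a bounded number of parameters. If $S\in\mathcal H$ and $\mathbf m_n(S)\ge1/u$, then at least $s$ distinct $su^8$-simple strings of length at most $u$ have their $n$-bit prefix in $S$.

**Proof** Apply lemma 4.2 with $\zeta=1/(2u)$. For each distribution $Q$ produced, find the first sequence $x_1,\dots,x_{su^2}$ having at least $s$ entries in every $S\in\mathcal H$ with $Q(S)\ge1/(2u)$. It exists, because a random sequence fails for a given $S$ with probability at most $e^{-su/16}<2^{-s}$.

Enumerate each $x_j$ followed by $j$ in binary. This gives at most $4su^5$ strings, all $su^8$-simple by lemma 4.1. Those obtained from the distribution close to $\mathbf m_n$ prove the claim. □

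We now describe the decoder. Given a parameter $N$, put

$$2^\kappa=Nu^{19},\qquad Y=\{0,1\}^\kappa,\qquad\theta=1/(Nu^{13}).$$

Elements of $Y$ are called *symbols*. Since $\kappa=O(\log u)$, theorem 2.3 gives a $(\kappa,1/16)$-extractor $\mathrm{Ext}$ with inputs of $2u$ bits, exactly $u^2$ seeds, and values in $Y$. To obtain these exact lengths, append any surplus seed bits to the output and then truncate it.

Examples are padded with zeros to $2u$ bits. Let $X_y$ be the set of $x\in X$ that some seed maps to $y$. Each $x$ lies in at most $u^2$ of these sets.

We say that a string of $2u$ bits *falls in* $T\subseteq Y$ iff at least half of the seeds map it into $T$. Then

$$|T|\le|Y|/4\quad\Longrightarrow\quad\text{fewer than }2^\kappa\text{ strings fall in }T.\tag{3}$$

Otherwise the uniform distribution on those strings would contradict the extractor property.

A *key* is a string $\rho$ of $\kappa+1$ bits. For $|w|\le u$, let $[\rho,w]$ be the string $\rho w10\cdots0$ of length $2u$. Let $W(T)$ be the set of strings $w$ of length at most $u$ for which some key $\rho$ makes $[\rho,v]$ fall in $T$ for every prefix $v$ of $w$. Prefixes include the empty string and $w$ itself. The set $W(T)$ is closed under prefixes and grows with $T$.

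```
function Decode (u, N) ret W : set of strings
  Draw N u^23 positive examples; let E be the set of points seen
  Draw u^3 further positive examples
  if at most a fraction 2/u of these lie outside E then
      stop the whole learning algorithm with hypothesis E
  endif
  T := the symbols y such that at least a fraction 2θ
       of the first sample lies in X_y
  return W(T)
endfunction
```

**Lemma 4.4** For every nonempty $f\in\mathcal F$, *Decode* runs in time polynomial in $N$ and $u$. With probability at least $1-1/u$, it either stops with $\mathbf m_n(E\triangle f)\le3/u$, or returns a set $W$ of fewer than $Nu^{19}$ strings such that:

(a) $W$ contains every $N$-simple string of length at most $u$;

(b) if $\mathbf m_n(f)\ge1/u$, every string of $W$ is $Nu^{21}$-simple.

**Proof** The proof consists of six facts.

*Fact 1. The set $W(T)$ has fewer than $Nu^{19}$ strings and is computable in polynomial time.*

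We always have $|T|\le u^2/(2\theta)\le|Y|/4$. For each key $\rho$, start with $v$ empty and extend it one bit at a time, abandoning it when $[\rho,v]$ does not fall in $T$. By (3), fewer than $2^\kappa$ pairs $(\rho,v)$ survive altogether. □

Let $D=\{x\in f:\mathbf m_f(x)\le1/(Nu^{22})\}$.

*Fact 2. With probability at least $1-1/u$, either the function stops with error at most $3/u$, or it continues with $\mathbf m_f(D)\ge1/u$ and*

$$\{y:\mathbf m_f(X_y)\ge4\theta\}\subseteq T\subseteq\{y:\mathbf m_f(X_y)>\theta\}.\tag{4}$$

The set $E$ contains $f\setminus D$ except with probability $Nu^{22}e^{-u}$. By Hoeffding's inequality, the second sample estimates $\mathbf m_f(f\setminus E)$ within $1/u$ except with probability $2e^{-2u}$. By the Chernoff bounds, (4) fails with probability at most $|Y|e^{-u}$. These probabilities sum to less than $1/u$.

Outside these events, stopping gives $\mathbf m_n(E\triangle f)\le\mathbf m_f(f\setminus E)\le3/u$. Continuing gives $\mathbf m_f(D)\ge\mathbf m_f(f\setminus E)\ge1/u$. □

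From now on we assume the second alternative of fact 2.

*Fact 3. Property (b) holds.*

If $\mathbf m_n(f)\ge1/u$ then $\mathbf m(f)\ge u^{-3}$. By (4), $T$ is contained in

$$T^*=\{y:\mathbf m(X_y)>\theta/u^3\}.$$

This set is enumerable from $n$, $u$ and $N$, and $|T^*|\le u^5/\theta=Nu^{18}\le|Y|/4$. So $W(T^*)$ is enumerable and, by (3), has fewer than $Nu^{19}$ members. They are $Nu^{21}$-simple by lemma 4.1, and $W(T)\subseteq W(T^*)$. □

Property (a) must hold even when $\mathbf m(f)$ is exponentially small, so lemma 4.2 is too coarse for it. We cut the sequence $z_1,\dots,z_J$ instead. A *block* is an interval

$$B=\{j2^i+1,\dots,(j+1)2^i\}\subseteq\{1,\dots,J\},\qquad i,j\ge0.$$

Blocks have at most $4u$ different lengths. Hence $\sum_B\gamma|B|\le4u$, and $\{1,\dots,J\}$ is a disjoint union of at most $4u$ blocks.

Let $P_B$ be the joint distribution of $x=z_j$ and $y=\mathrm{Ext}(x,\sigma)$, for uniform $j\in B$ and a uniform seed $\sigma$. For $g\in\mathcal F$, call a symbol $y$ *open* for $(B,g)$ iff

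$$P_B(y)>0\quad\text{and}\quad P_B(g\mid y)\ge P_B(g)/u^3.$$

Here $g$ denotes the event $x\in g$. We say that $B$ *suits* $g$ iff at least $3/4$ of the symbols are open. Both properties are decidable from $g$ and the entries of the block.

*Fact 4. Some block $B$ suits $f$ and satisfies $\gamma|B|P_B(f)\ge\mathbf m(f)/(8u^2)$.*

By (2), $\gamma\,|\{j:z_j\in D\}|\ge\mathbf m(D)/2\ge\mathbf m(f)/(2u)$. So some block satisfies $\gamma|B|P_B(D)\ge\mathbf m(f)/(8u^2)$, which gives the stated inequality. Since $\gamma|B|P_B(x)\le\mathbf m(x)$, we also get

$$P_B(x)/P_B(D)\le8u^2\,\mathbf m_f(x)\qquad(x\in f).$$

Summing over $f$ gives $P_B(D)\ge P_B(f)/(8u^2)$. For $x\in D$, it gives $P_B(x\mid D)\le8/(Nu^{20})\le2^{-\kappa}$.

Thus, conditioned on $D$, the symbol is within $1/16$ of uniform. It follows that $P_B(y\mid D)\ge1/(2|Y|)$ for all but $1/8$ of the symbols. By Markov's inequality, $P_B(y)\le8/|Y|$ for all but $1/8$ of them. For the symbols with both properties, Bayes' rule gives

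$$P_B(f\mid y)\ge P_B(D\mid y)\ge\frac{P_B(D)}{16}\ge\frac{P_B(f)}{u^3}.\qquad\square$$

Call a key $\rho$ *good* for $(B,g,w)$ iff, for every prefix $v$ of $w$, the string $[\rho,v]$ falls in the set of symbols open for $(B,g)$.

*Fact 5. From $w$ and the entries of $B$, one can compute a list $\mathrm{Keys}(B,w)$ of $u$ keys containing a good key for each $g\in\mathcal F$ that $B$ suits.*

Fix such a $g$. If $\rho$ is not good, some $[\rho,v]$ falls in the set of symbols that are not open. That set has size at most $|Y|/4$, and different keys give different strings. By (3), fewer than $2^\kappa$ of the $2^{\kappa+1}$ keys are not good. Now apply halving. □

*Fact 6. Property (a) holds.*

Define

$$\mu(x)=\sum_B\frac{\gamma|B|}{4u}\sum_{|w|\le u}\mathbf m(w)\;\mathbb E_{\rho,v,\sigma}\,P_B\bigl(x\mid y=\mathrm{Ext}([\rho,v],\sigma)\bigr).$$

Here $\rho$ is uniform in $\mathrm{Keys}(B,w)$, $v$ is a uniform prefix of $w$, and $\sigma$ is a uniform seed. Undefined conditional probabilities count as zero.

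The total weight of $\mu$ is at most 1. It is enumerable from $n$, $u$ and $N$, because each block becomes known once its last entry is written. It does not depend on $f$, so lemma 4.1 applies.

Let $w$ be $N$-simple, with $|w|\le u$. Take $B$ from fact 4 and a key $\rho\in\mathrm{Keys}(B,w)$ good for $(B,f,w)$. Let $v$ be a prefix of $w$, and let $\sigma$ be a seed for which $y=\mathrm{Ext}([\rho,v],\sigma)$ is open for $(B,f)$.

The triple $(\rho,v,\sigma)$ has probability at least $1/(2u^4)$, and $P_B(\cdot\mid y)$ is supported on $X_y$. Therefore

$$\mathbf m(f\cap X_y)\ge\frac1{u^2}\cdot\frac{\gamma|B|}{4u}\cdot\frac1N\cdot\frac1{2u^4}\cdot\frac{P_B(f)}{u^3}\ge\frac{\mathbf m(f)}{64Nu^{12}}\ge4\theta\,\mathbf m(f).$$

By (4), $y\in T$. As $\rho$ is good, every $[\rho,v]$ falls in $T$. Hence $w\in W(T)$, and the lemma is proved. □

We can now learn $\mathcal D_c$. The first call to *Decode* finds the terms, and the second finds the negative examples.

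```
function Learn_positive ret h : decision_list
  N1 := the least power of two that is at least u n^c
  s := N1 u^21;  N2 := s u^8
  W1 := Decode(u, N1)
  G := the terms whose monomial is in W1 or is always true
  W2 := Decode(u, N2)
  Draw N2 u^22 positive examples; let E+ be the set of points seen
  Label E+ with 1, and (W2 ∩ X) − E+ with 0
  Run Greedy_list on G and this sample
  if it finds a list then return it else return the constant 0 endif
endfunction
```

Assume that both calls satisfy lemma 4.4. If one of them stops, its hypothesis has error at most $3/u$, and it can be written as a list with one monomial per point. So suppose that both return.

Each monomial of $f$ has weight $\Omega(n^{-c})$, so it is $N_1$-simple and belongs to $W_1$. Also $|G|\le2N_1u^{19}$. Let $H$ be the family of all lists with at most $2N_1u^{19}$ terms. Since a monomial has at most $u$ bits,

$$|H|\le2^{2N_1u^{19}(u+2)}\le2^{s-u}.$$

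The output $h$ belongs to $H$ and rejects every point of $(W_2\cap X)\setminus f$. Apply lemma 4.3 to the family $\{h'\setminus g:h'\in H,\ g\in\mathcal F\}$. If $\mathbf m_n(h\setminus f)\ge1/u$, property (a) and closure under prefixes would put a point of $W_2$ in $h\setminus f$. Hence $\mathbf m_n(h\setminus f)<1/u$.

It remains to bound $\mathbf m_n(f\setminus h)$ by $1/u$. This is immediate if $\mathbf m_n(f)<1/u$. Otherwise, by (b), each point of $W_2\cap f$ has $\mathbf m_f$-probability above $1/(N_2u^{21})$. All of them belong to $E^+$, except with probability $|W_2|e^{-u}$. In that case all labels are correct, so *Greedy_list* finds a list. By the Occam bound under $\mathbf m_f$, this list has $\mathbf m_f(f\setminus h)<1/u$, except with probability $2^se^{-N_2u^{21}}\le e^{-u}$.

Altogether, the error is at most $3/u<\epsilon$ with probability at least $1-3/u$. The number of examples is $O(N_2u^{23})=O(n^cu^{53})$. This proves

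**Theorem 4.5** The class $\mathcal D_c$ is simple pac-learnable from positive examples. The algorithm outputs a decision list and uses $O\bigl(n^c(n+l+1/\epsilon)^{53}\bigr)$ examples.

No bound $l$ needs to be supplied, since deleting repeated monomials gives $l(f)=O(n^{c+1})$. When $l$ is supplied, the same proof allows arbitrary circuits of Kolmogorov complexity at most $c\log n$ in place of the monomials.

The decoder also applies when nothing is known about the structure of the class.

**Theorem 4.6** A class of concepts over $\{0,1\}^n$ is simple pac-learnable iff it is simple pac-learnable from positive examples.

**Proof** One direction was noted after definition 2.1. For the other, let $A$ learn the class from labeled examples. We run it with size bound $u$ and error parameter $\eta=u^{-32}$. Let $R\ge u$ be a power of two, polynomial in $u$, that bounds its running time.

A *script* is a string consisting of $R$ points of $X$ and $R$ coin tosses. Its length is at most $Ru$. Given labels for its points, a script determines a hypothesis of $A$. We take this hypothesis to be $\emptyset$ if no circuit is output within $R$ steps. Put $N'=R^2u^{38}$.

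*Fact 1. Some script, labeled by $f$, gives a hypothesis $h^*$ with $\mathbf m_n(h^*\triangle f)\le3\eta$, and both the script and its points are $N'$-simple.*

Apply lemma 4.2 with $\zeta=\eta/R$. For each distribution $Q$ produced, consider a random script with points drawn from $Q$ and fair coins. Call a script successful for $g\in\mathcal F$ if, labeled by $g$, it gives a hypothesis of $Q$-error at most $2\eta$. By halving, compute $u$ scripts that include a successful one for every $g$ whose success probability is at least $1/2$.

Enumerate all these scripts and their points. There are at most $4R^2u^{35}$ strings, so they are $N'$-simple.

For the distribution $Q$ close to $\mathbf m_n$, samples of size $R$ from $Q$ and from $\mathbf m_n$ are within distance $\eta$. Thus $f$ has success probability at least $1-2\eta$. One of the chosen scripts is successful for $f$, and its $\mathbf m_n$-error is at most $2\eta+\zeta\le3\eta$. □

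Let $s=4R$. The new algorithm computes $W'=\textit{Decode}(Ru,N')$ and $W=\textit{Decode}(u,su^8)$. As before, we assume that both calls satisfy lemma 4.4, and we are done if either stops.

Next it draws $N'u$ positive examples, forming a set $E^+$. Except with probability $N'e^{-u}$, this set contains every $N'$-simple point of $f$. The algorithm runs $A$ on each script in $W'$, labeling a point 1 iff it lies in $E^+$. By fact 1, $h^*$ is among the resulting candidates.

It outputs any candidate $h$ that passes the following two tests, or $\emptyset$ if none does:

1. $h$ rejects at most a fraction $2/u$ of $u^3$ new positive examples.
2. Fewer than $s$ strings of $W$ have their $n$-bit prefix in $h\setminus E^+$.

Except with probability $2|W'|e^{-2u}$, the first test estimates $\mathbf m_f(f\setminus h)$ within $1/u$ for every candidate. We assume this too.

*Fact 2. A candidate that passes both tests has error below $4/u$.*

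The first test gives $\mathbf m_n(f\setminus h)\le3/u$. There are at most $2^s$ sets $h'\setminus g$ with $h'$ a circuit of description length at most $R$ and $g\in\mathcal F$. Since $h\setminus f\subseteq h\setminus E^+$, the second test, lemma 4.3 and property (a) give $\mathbf m_n(h\setminus f)<1/u$. □

*Fact 3. If $\mathbf m_n(f)\ge1/u$, then $h^*$ passes both tests.*

It passes the first because $\mathbf m_f(f\setminus h^*)\le3\eta u\le1/u$.

By (b), all strings of $W$ are $su^{29}$-simple. As $su^{29}\le N'$, we have $W\cap f\subseteq E^+$. Since $W$ is closed under prefixes, each string counted in the second test has its prefix in $h^*\setminus f$.

Apply lemma 4.1 to the image of $\mathbf m$ under taking $n$-bit prefixes. The counted strings have total weight at most $u^2\mathbf m(h^*\setminus f)\le3u^2\eta$. Their number is therefore at most $3su^{31}\eta<s$. □

So the default answer $\emptyset$ is given only when $\mathbf m_n(f)<1/u$. In every case the error is below $4/u<\epsilon$. The excluded events have total probability at most $3/u$, and all steps take time polynomial in $u$. □

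## 5 Conclusions

For labeled examples, theorems 3.2 and 3.3 determine the sample size needed to learn $\mathcal D_c$ up to logarithmic factors, in the range of theorem 3.3. For positive examples, we have not tried to optimize the exponent 53, and the optimal sample size remains open. As in [2], all errors are measured under $\mathbf m_n$. We do not obtain an error that is small relative to $\mathbf m_n(f)$ when the target is exponentially rare.

The closest earlier results on positive examples give the learner additional help. Denis, D'Halluin and Gilleron [6] and Denis [5] use the universal distribution conditioned on a *description* of the target. Under that distribution, strings computed from the target are frequent. This is unavailable here, and the semimeasure in lemma 4.4 must serve all targets at once. Denis [4] learns $k$-decision lists from positive and unlabeled examples. Lee, Mehrotra and Zampetakis [11] replace the unlabeled examples by samples from a reference distribution. Our learner extracts its reference points from the positive examples themselves.

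Several ingredients are borrowed. The plan of first collecting candidate terms and then fitting a list comes from [12] and [2]. Property (3) is the list-decoding view of extractors [15]. Carrying a symbol in the hash value of a sample is a standard device of steganography [9]. Cutting an enumeration into dyadic blocks is standard in algorithmic statistics [17].
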